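# A Complete Criterion and an Algorithm for Identifying Optimal Units from Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unit selection asks for the objects, called units, that maximize a causal objective function. Exact algorithms need a fully specified structural causal model (SCM), which data rarely determine. Yet the data may determine the best unit even when they determine no score. We characterize when this happens, given any causal diagram with hidden confounders, observational data and any collection of experiments. The result covers all linear combinations of counterfactual probabilities whose components share their evidence, or whose evidence is unaffected by the units. For these functions, the optimal unit is identifiable if and only if the data decide every comparison between units that differ in one variable. This in turn holds if and only if the derivatives of the objective factor in a specific way, and an ascent procedure then finds the optimal unit from the data. The equivalence fails without the assumption on evidence. Testing the criterion is coNP-hard in general, but for the benefit function of Li and Pearl it becomes a polynomial-time graphical test.

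**Keywords:** unit selection, identifiability, structural causal models, counterfactual reasoning

## 1. Introduction

The causal hierarchy separates questions about observing, intervening and imagining, and each level needs more knowledge than the one below it (Pearl, 2009). Experiments can reveal the probability $\Pr(y_x)$ that a customer renews a subscription when given an offer. They generally cannot reveal the probability $\Pr(y_x,y'_{x'})$ that the customer is a *responder*, one who renews exactly when given the offer.

Li and Pearl (2019) introduced unit selection to choose among populations using such counterfactual quantities. They bounded their *benefit function* using data, and showed that the bounds collapse under a condition on its weights called *gain equality*. Later work added causal diagrams and nonbinary variables (Li and Pearl, 2022a,b). Huang and Darwiche (2023) turned to structured units, which are instantiations of many variables, and to a broader class of objective functions. They showed how to optimize these functions exactly when the SCM is fully specified.

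This leaves a basic question: when do a diagram and data suffice to find the exact optimum? The theory of identification concerns the *values* of causal queries (Tian and Pearl, 2002; Shpitser and Pearl, 2008; Correa et al., 2021), and related work treats differences of counterfactual risks (Koch and Imai, 2025). Selecting a unit needs less than either.

The closest work is that of Huang and Darwiche (2026), who defined optimal-unit identifiability for models with known structural equations and missing exogenous distributions. They gave sufficient graphical conditions, under which the missing parameters multiply all scores by one constant. They also gave an exact test that applies to given numerical values of the known parameters.

In this paper, neither the equations nor the exogenous distributions are known. We give a necessary and sufficient criterion that depends only on the diagram, the numbers of states, the objective function and the list of experiments. We set up coordinates for SCMs in Section 2 and define the problem in Section 3. We state the criterion and the main result, Theorem 10, in Section 4. We show how to find the optimal unit and how to test the criterion in Section 5, and conclude in Section 6. Most proofs are in the appendices.

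## 2. Counterfactual Queries and Data on Causal Diagrams

Uppercase letters denote variables, lowercase letters denote states, and bold letters denote sets of variables and their instantiations. Each variable has a fixed, finite number of states, which is at least two.

A *causal diagram* $G$ has *unit variables* $\mathbf U$, *endogenous variables* $\mathbf V$, acyclic directed edges, and bidirected edges within $\mathbf V$. As in Huang and Darwiche (2023), unit variables are roots.

An SCM over $G$ has *hidden variables*, with arbitrary finite ranges, that are independent of each other and of $\mathbf U$. Each $V\in\mathbf V$ is a function of its parents and of some hidden variables, and may ignore any of them. Two variables may read the same hidden variable only if a bidirected edge joins them. The SCM is *positive* if $\Pr(\mathbf v\mid\mathbf u)>0$ for all $\mathbf v,\mathbf u$.

We fix a family $\mathcal Z$ of subsets of $\mathbf V$ with $\emptyset\in\mathcal Z$. The *data* of an SCM are the distributions $\Pr(\mathbf V\mid do(\mathbf z),\mathbf u)$ for all $\mathbf Z\in\mathcal Z$ and all $\mathbf z,\mathbf u$.

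We next describe coordinates that separate what the data reveal from what they do not. They combine response functions (Balke and Pearl, 1994), c-factors (Tian and Pearl, 2002) and Möbius parameters (Drton and Richardson, 2008; Evans and Richardson, 2019).

A *table* for $V$ maps each instantiation of its endogenous parents to a state of $V$. At unit $\mathbf u$, the hidden variables select a random table $R_V^{\mathbf u}$. Every counterfactual event at that unit is an event about $R^{\mathbf u}=(R^{\mathbf u}_V)_{V\in\mathbf V}$.

For $\mathbf S\subseteq\mathbf V$, let $\mathcal F_{\mathbf S}$ be the space of real functions of the tables of $\mathbf S$. Let $\mathcal F^-_{\mathbf S}$ be the sum of these spaces over the proper subsets of $\mathbf S$. The words *connected* and *component* will refer to bidirected edges. A *sink* of $\mathbf S$ is a member with no child in $\mathbf S$.

For an instantiation $\mathbf a$ of $\mathbf S$ and its endogenous parents, put

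$$\chi_{\mathbf S,\mathbf a}(r)=\prod_{V\in\mathbf S}\mathbb 1[r_V(\mathbf a_{\mathrm{pa}(V)})=a_V].$$

Fix a reference state for each variable. We call $\chi_{\mathbf S,\mathbf a}$ *standard* if no sink of $\mathbf S$ has its reference state in $\mathbf a$.

**Lemma 1.**

1. *The standard functions of any set $\mathbf S$ are linearly independent modulo $\mathcal F^-_{\mathbf S}$.*
2. *For each nonempty connected $\mathbf C$, extend its standard functions to a family $\Psi_{\mathbf C}$ that is a basis of $\mathcal F_{\mathbf C}$ modulo $\mathcal F^-_{\mathbf C}$. Then a basis of $\mathcal F_{\mathbf S}$ is given by the products $\psi_1\cdots\psi_m$, where $\psi_i\in\Psi_{\mathbf C_i}$ and $\mathbf C_1,\dots,\mathbf C_m$ are the components of a subset of $\mathbf S$.*

Let $\mathcal S$ be the smallest family that contains the sets $\mathbf V\setminus\mathbf Z$, for $\mathbf Z\in\mathcal Z$, and is closed under deleting a sink and under passing to a component.

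**Definition 2 (Coordinates).** Each $\psi\in\Psi_{\mathbf C}$ defines a *coordinate* $s$, whose value at unit $\mathbf u$ is $p_s(\mathbf u)=\mathbb E\,\psi(R^{\mathbf u})$.

- The *scope* of $s$ is the set of unit variables with a child in $\mathbf C$.
- The coordinate is *specific* if its scope is nonempty, and *shared* otherwise.
- The coordinate is *known* if $\psi$ is standard and $\mathbf C\in\mathcal S$, and *unknown* otherwise.

The vector $p(\mathbf u)$ is the *profile* of unit $\mathbf u$. Tables in different components of a set are independent. By Lemma 1, every counterfactual probability at $\mathbf u$ is therefore a multilinear polynomial in $p(\mathbf u)$.

The value $p_s(\mathbf u)$ depends only on the instantiation $\mathbf t$ that $\mathbf u$ assigns to the scope of $s$. The *point* of an SCM is the vector with one entry $p_s(\mathbf t)$ for each $s$ and $\mathbf t$. A polynomial is *known* if it involves only known coordinates.

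**Lemma 3.** *Two positive SCMs have the same data if and only if their points have the same known entries. Every probability in the data is a known polynomial.*

Let $\Omega$ be the interior of the set of points of positive SCMs. Let $\Delta$ be the set of profiles $p$ such that the point giving profile $p$ to every unit lies in $\Omega$.

In the *uniform SCM*, all tables are independent and uniform, across variables and across instantiations of their unit parents. For an SCM $\mathcal M$, let $\mathcal M^\epsilon$ be the SCM in which each variable, independently with probability $\epsilon$, uses its equation from the uniform SCM instead.

**Lemma 4.** *For every SCM $\mathcal M$ and $0<\epsilon\le1$, the point of $\mathcal M^\epsilon$ lies in $\Omega$. If the equations of $\mathcal M$ ignore $\mathbf U$, the profile of $\mathcal M^\epsilon$ lies in $\Delta$. The sets $\Omega$ and $\Delta$ are open and connected. Their closures contain, respectively, all points and all profiles of SCMs.*

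These three lemmas are proven in Appendix A.

## 3. Causal Objective Functions and Identifiable Units

We consider objective functions of the form

$$L(\mathbf u)=\sum_{i=1}^n w_i\Pr(\mathcal E_i\mid\mathbf e^i,\mathbf u).\tag{1}$$

The weights are real, each $\mathbf e^i$ instantiates some endogenous variables, and each $\mathcal E_i$ is a Boolean combination of counterfactual events over $\mathbf V$. Huang and Darwiche (2023) treat the case $\mathcal E_i=(\mathbf y^i_{\mathbf x^i},\mathbf w^i_{\mathbf v^i})$.

We say $L$ has *uniform evidence* if all the $\mathbf e^i$ are equal, or if no evidence variable is a descendant of a unit variable. This includes every function without evidence, such as the binary and nonbinary benefit functions. It also includes every function with one component, such as the probabilities of necessity and of sufficiency.

**Definition 5 (Identifiability).**

- The *scores* are identifiable if positive SCMs with the same data have the same $L$.
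- The *comparison* of $\mathbf u$ and $\mathbf u'$ is identifiable if no two positive SCMs with the same data give $L(\mathbf u)-L(\mathbf u')$ strictly opposite signs.
- The *optimal unit* is identifiable if, for almost all data, some unit is optimal in every positive SCM with those data.

The last notion adapts that of Huang and Darwiche (2026). "Almost all" refers to Lebesgue measure on the known entries, and is used only to exclude exact ties.

Consider a diagram with edges $X\to Y_i$ and $U_i\to A_i$ for $i=1,2$. Here $y_i$ means that a customer buys product $i$, and $a_i$ means that the product can be delivered to them. Let $r_i$ be the probability of being a responder for product $i$. The expected number of deliverable products for which the customer is a responder is

$$L(u_1,u_2)=r_1\Pr(a_1\mid u_1)+r_2\Pr(a_2\mid u_2).\tag{2}$$

No experiment determines $r_1$, $r_2$ or their ratio, so neither the scores nor the ranking of units is identifiable. Still, maximizing each $\Pr(a_i\mid u_i)$ gives an optimal unit. If a single unit variable were the parent of both $A_1$ and $A_2$, the optimal unit would depend on $r_1/r_2$. Our criterion separates these two situations in general.

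## 4. The Identifiability of Optimal Units

By Section 2, we have $L(\mathbf u)=F(p(\mathbf u))$ for a rational function $F$, which is unique because $\Delta$ is open. Write $F=N/D$ in lowest terms. The polynomial $D$ divides a product of evidence probabilities. It is therefore known, and by Lemma 4 we may take it to be positive on all profiles of positive SCMs. Under uniform evidence, $N$ and $D$ have degree at most one in each specific coordinate.

Every nonzero polynomial factors as $M\cdot B$, where $M$ is known and $B$ has no nonconstant known factor. We call $B$ its *primitive part*. It is unique up to a constant. Our first result, proven in Appendix B, settles comparisons for every function of the form (1).

**Theorem 6.** *The comparison of $\mathbf u$ and $\mathbf u'$ is identifiable if and only if the polynomial*

$$N(p(\mathbf u))D(p(\mathbf u'))-N(p(\mathbf u'))D(p(\mathbf u))$$

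*is zero or has a primitive part that does not change sign on $\Omega$.*

Example (2) shows that the optimal unit can be identifiable when some comparisons are not, so a finer condition is needed. Call a coordinate $s$ *active* if $\partial_sF\not\equiv0$. For an active specific coordinate, write

$$\partial_sF=\frac{M_s\,B_s}{D^2},$$

where $M_s$ is known and $B_s$ is the primitive part of the numerator. Intuitively, $B_s$ is the part of the sensitivity to $s$ that the data do not reveal.

**Definition 7 (Scaling Criterion).** The function $L$ satisfies the *scaling criterion* if, for all active specific coordinates $s$ and $s'$:

- (C1) $s$ is known;
- (C2) $B_s$ does not change sign on $\Delta$;
- (C3) $B_s$ and $B_{s'}$ differ by a constant factor whenever the scopes of $s$ and $s'$ intersect.

In example (2), the two primitive parts are $r_1$ and $r_2$, and the scopes are disjoint. The criterion holds. With a single unit variable, (C3) fails.

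The next result is proven in Appendix C.

**Theorem 8.** *Let $L$ be any function of the form (1). Suppose the optimal unit is identifiable, or that all comparisons between units differing in one variable are identifiable. Then $L$ satisfies the scaling criterion.*

If every endogenous variable has a unit parent, all coordinates are specific. Condition (C1) then says that $F$ involves only known coordinates.

**Corollary 9.** *If every endogenous variable has a unit parent, the optimal unit is identifiable if and only if the scores are.*

We now have our main result, which is proven in Appendix D.

**Theorem 10.** *Let $L$ have uniform evidence. For every diagram $G$ and family $\mathcal Z$, the following are equivalent:*

1. *The optimal unit is identifiable.*
2. *Every comparison between units that differ in one variable is identifiable.*
3. *$L$ satisfies the scaling criterion.*

The step from (2) to (1) is the surprising one. Comparisons along single variables reveal the local optima, and there may be exponentially many of these. The theorem says that the data then also reveal which local optimum is best.

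The assumption on evidence cannot be dropped. Consider the diagram $U_1\to A_1\to E$, $U_2\to A_2$, with binary variables and $A_i\in\{-1,1\}$. Let $I$ indicate that $E$ would equal $e$ under both settings of $A_1$. Let

$$L(\mathbf u)=\mathbb E[A_1A_2\mid\mathbf u]+\mathbb E[A_1A_2I\mid e,\mathbf u].$$

This has the form (1). With $t_i=\mathbb E[A_i\mid u_i]$ and $c=\mathbb E I$, it equals

$$t_2\left(t_1+\frac{c\,t_1}{d(t_1)}\right),$$

where $d(t_1)=\Pr(e\mid u_1)$ is a positive affine function on $[-1,1]$. The term in parentheses is increasing in $t_1$ and has the sign of $t_1$. All single-variable comparisons are therefore identifiable.

Now take $\Pr(e\mid A_1{=}1)=3/4$ and $\Pr(e\mid A_1{=}{-1})=1/4$, so that $c$ can be anywhere in $[0,1/4]$. Let $t_1\in\{0.5,-0.5\}$ and $t_2\in\{0.55,-0.5\}$. The two positive scores are $0.275(1+8c/5)$ and $0.25(1+8c/3)$. The first is larger at $c=0$ and the second at $c=1/4$. The same holds for all nearby data, so the optimal unit is not identifiable.

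## 5. Unit Selection using Block Ascent

### 5.1. Finding the Optimal Unit

Suppose $L$ has uniform evidence and satisfies the criterion. Scale each $B_s$ so that it is nonnegative on $\Delta$ and its largest coefficient has absolute value one. Group the active specific coordinates into *classes* $K$ with the same polynomial $B_K$.

The *block* of a class is the union of the scopes of its coordinates. By (C3), different classes have disjoint blocks. Unit variables that lie in no block do not affect $L$, and we discard them.

We show in Appendix D that if $\mathbf u$ and $\mathbf u'$ differ only within the block of $K$, then

$$L(\mathbf u')-L(\mathbf u)=\frac{B_K(p(\mathbf u))\;M(\mathbf u',\mathbf u)}{D(p(\mathbf u))\,D(p(\mathbf u'))},\tag{3}$$

where $M(\mathbf u',\mathbf u)$ is a known polynomial. Its sign can be read from the data, which leads to the following algorithm.

> **Algorithm 1: ASCEND**
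>
> **Input:** a diagram, an objective function with uniform evidence, and data
>
> **Output:** a unit, or "not identifiable"
>
> 1. If the scaling criterion fails, return "not identifiable".
> 2. Let $\mathbf u$ be any unit.
> 3. While some $\mathbf u'$ differs from $\mathbf u$ within one block and has $M(\mathbf u',\mathbf u)>0$, set $\mathbf u\leftarrow\mathbf u'$.
> 4. Return $\mathbf u$.

**Theorem 11.** *Let $L$ have uniform evidence and satisfy the scaling criterion. For almost all data, ASCEND terminates and returns a unit that is optimal in every positive SCM with those data.*

This is also proven in Appendix D. When the units do not affect the evidence, one pass over the blocks suffices and no data need to be excluded (Appendix E).

**Theorem 12.** *Suppose no evidence variable is a descendant of a unit variable, and the optimal unit is identifiable. Then the blocks can be ordered as $\mathbf U_1,\dots,\mathbf U_k$ so that, in every positive SCM and for every $i$,*

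$$L(\mathbf u)=C_i(\mathbf u)+B_i(\mathbf u)\,M_i(\mathbf u_1,\dots,\mathbf u_i).$$

*Here $C_i$ and $B_i\ge0$ do not depend on $\mathbf u_i$, and $M_i$ is determined by the data. Choosing*

$$\mathbf u_i^*\in\arg\max_{\mathbf u_i}M_i(\mathbf u^*_1,\dots,\mathbf u^*_{i-1},\mathbf u_i),\qquad i=1,\dots,k,$$

*gives a unit that is optimal in every positive SCM with those data.*

This pass resembles the forward sweep in an acyclic conditional preference network (Boutilier et al., 2004). Here the acyclic order is a consequence of identifiability and is not assumed.

### 5.2. The Complexity of Testing the Criterion

Conditions (C1) and (C3) are checked by symbolic computation. Without evidence, (C2) is also a finite check. In this case $F$ is multilinear, so $M_s$ and $B_s$ have disjoint variables, and each monomial of $B_s$ divides a monomial of $F$. Hence $B_s=\mathbb E\,b(R)$ for a function $b$ of the tables. By Lemma 4, applied to SCMs with deterministic tables, (C2) holds if and only if $b$ does not take both signs.

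With evidence, (C2) is a polynomial inequality over the model. It is decidable for rational weights because the ranges of hidden variables can be bounded (Rosset et al., 2018). These procedures are not efficient, and an efficient general test is unlikely.

**Theorem 13.** *Deciding whether the optimal unit is identifiable is coNP-hard, even with binary variables, one unit variable, no confounding, no evidence and two worlds.*

**Proof.** Take a graph $H$ and an integer $k\ge1$. Use a diagram with edges $U\to A$ and $X\to Y_i$ for each vertex $i$ of $H$. The responder probability $r_i$ of $Y_i$ can be chosen as an unknown coordinate. Let

$$L(u)=\Pr(a\mid u)\Big(k-\tfrac12-\sum_{ij\in E(H)}(r_i+r_j-2r_ir_j)\Big).$$

By independence, each monomial in the expansion is the probability of a conjunction over two worlds. The second factor is the only primitive part, and it is positive at $r=0$. It is multilinear, so it is nonnegative on the cube of all $r$ exactly when $H$ has no cut of size at least $k$. The claim follows from Theorem 10 and the NP-hardness of MAX-CUT. ∎

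The test becomes graphical for the benefit function of Li and Pearl (2019). For binary $X$ and $Y$, this is

$$L(\mathbf u)=\beta\Pr(y_x,y'_{x'}\mid\mathbf u)+\gamma\Pr(y_x,y_{x'}\mid\mathbf u)+\theta\Pr(y'_x,y'_{x'}\mid\mathbf u)+\delta\Pr(y'_x,y_{x'}\mid\mathbf u).$$

Call an instance *nontrivial* if the four weights are not all equal, $X$ is an ancestor of $Y$, and some unit variable has a directed path to $Y$ that avoids $X$. In all other cases, $L$ is observational or is the same for all units. Let $\mathbf A_Y$ contain $Y$ and its endogenous ancestors after $X$ is deleted.

**Theorem 14.** *For a nontrivial instance of the benefit function, the following are equivalent:*

1. *The optimal unit is identifiable.*
2. *The scores are identifiable.*
3. *Gain equality $\beta+\delta=\gamma+\theta$ holds, and every component of $\mathbf A_Y$ is in $\mathcal S$.*

*Condition (3) can be tested in polynomial time.*

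Thus, when gain equality fails in a nontrivial instance, no choice of covariates, mediators or experiments makes the best unit identifiable. The proof, in Appendix F, also gives a statement about choosing between two treatments.

**Corollary 15.** *In any diagram without unit variables, the sign of $\Pr(y_x)-\Pr(y_{x'})$ is identifiable if and only if its value is.*

## 6. Conclusion

We characterized when a causal diagram and data determine the optimal unit, for objective functions with uniform evidence. The answer is local: it suffices to decide comparisons along single variables. We also gave a procedure that finds the optimal unit, and a graphical test for the benefit function.

When components have different evidence and some of it is affected by the units, our criterion is necessary but not sufficient. We characterize comparisons in that case, but not optimal units. Our results concern identification for almost all data, so a particular dataset may still determine the best unit through bounds when the criterion fails. We also do not claim that ASCEND runs in polynomial time.

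## Appendix A. Proofs of Lemmas 1, 3 and 4

**Proof of Lemma 1.** Fix a standard $\chi_{\mathbf S,\mathbf a}$. For each $V\in\mathbf S$, choose a state $\bar a_V\ne a_V$, using the reference state when $V$ is a sink. Take two tables that differ only at the input $\mathbf a_{\mathrm{pa}(V)}$, where they return $a_V$ and $\bar a_V$. Let $\lambda_V$ be the difference of the evaluations at these two tables.

The functional $\lambda=\bigotimes_V\lambda_V$ vanishes on $\mathcal F^-_{\mathbf S}$, and

$$\lambda(\chi_{\mathbf S,\mathbf a'})=\prod_{V\in\mathbf S}\mathbb 1[\mathbf a'_{\mathrm{pa}(V)}=\mathbf a_{\mathrm{pa}(V)}]\,\big(\mathbb 1[a'_V=a_V]-\mathbb 1[a'_V=\bar a_V]\big).$$

A nonzero value forces $\mathbf a'$ to agree with $\mathbf a$ on all parents, which include all non-sinks. If $\chi_{\mathbf S,\mathbf a'}$ is standard, it also forces agreement on the sinks. So $\lambda$ is one on $\chi_{\mathbf S,\mathbf a}$ and zero on the other standard functions. This proves part 1.

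For part 2, note that $\mathcal F_{\mathbf S}/\mathcal F^-_{\mathbf S}=\bigotimes_{V\in\mathbf S}(\mathcal F_V/\mathbb R)$. This is also the tensor product of the corresponding quotients for the components of $\mathbf S$. By induction on $\mathbf S$, the listed products span $\mathcal F_{\mathbf S}$. Their number is

$$\sum_{\mathbf S'\subseteq\mathbf S}\prod_{V\in\mathbf S'}(\dim\mathcal F_V-1)=\dim\mathcal F_{\mathbf S}.\qquad∎$$

**Proof of Lemma 3.** Fix a unit and put $Q[\mathbf S](\mathbf a)=\mathbb E\,\chi_{\mathbf S,\mathbf a}$. The data are the factors $Q[\mathbf V\setminus\mathbf Z]$. All factors are positive, since $Q[\mathbf S]\ge Q[\mathbf V]$. We use two identities of Tian and Pearl (2002). The factor $Q[\mathbf S]$ is the product of the factors of its components. If $V$ is a sink of $\mathbf S$, then $Q[\mathbf S\setminus V]=\sum_vQ[\mathbf S]$.

Suppose the data determine $Q[\mathbf S]$. Delete sinks one at a time until nothing remains. The data then determine $Q[\mathbf S']$ for every set $\mathbf S'$ along the way. If the sink $V$ of $\mathbf S'$ lies in the component $\mathbf C$ of $\mathbf S$, then

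$$\frac{Q[\mathbf S']}{Q[\mathbf S'\setminus V]}=\frac{Q[\mathbf C\cap\mathbf S']}{Q[(\mathbf C\cap\mathbf S')\setminus V]}.$$

The product of these ratios over $V\in\mathbf C$ is $Q[\mathbf C]$. Hence the data determine $Q[\mathbf S]$ for all $\mathbf S\in\mathcal S$, and so all known coordinates.

Conversely, each $Q[\mathbf S](\mathbf a)$ with $\mathbf S\in\mathcal S$ is a known polynomial. We use induction on $|\mathbf S|$ and then on the number of sinks in their reference state.

- If $\mathbf S$ is disconnected, use the first identity.
- If a sink $V$ is in its reference state, the second identity writes the entry as $Q[\mathbf S\setminus V]$ minus entries with fewer such sinks.
- Otherwise the entry is a known coordinate, or is $1$ when $\mathbf S=\emptyset$. ∎

**Proof of Lemma 4.** We first show that the point of the uniform SCM lies in $\Omega$. The idea comes from the tangent-space argument of Evans (2018).

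For each $V$, fix a basis of the functions of its table that have mean zero under the uniform distribution. Consider triples $g=(\mathbf C,\mathbf t,\phi)$. Here $\mathbf C$ is connected, $\mathbf t$ instantiates its unit parents, and $\phi=(\phi_V)_{V\in\mathbf C}$ selects basis functions. There are as many triples as entries in a point.

For each $g$, take a rooted spanning tree of bidirected edges on $\mathbf C$, and put an independent fair sign on each edge. Let $\sigma_{g,V}$ be the product of the signs at $V$. Given the signs, draw the tables of different variables independently. Relative to the uniform distribution, the tables of $V$ have density

$$1+\sum_{g:\,V\in\mathbf C}c_{g,V}\,\sigma_{g,V}\,\phi_V(R_V^{\mathbf t}).$$

The coefficient $c_{g,V}$ is a parameter $z_g$ at the root and a small constant $\kappa>0$ elsewhere. For small $z$, this defines a positive SCM over $G$.

Multiply these densities and average over the signs. A term survives only if each $g$ is chosen by all of its variables or by none. The joint density is therefore

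$$1+\sum_gz_g\,\kappa^{|\mathbf C|-1}\prod_{V\in\mathbf C}\phi_V(R^{\mathbf t}_V)+O(|z|^2).$$

Consider the entry given by $\psi\in\Psi_{\mathbf C'}$ and $\mathbf t'$. Its derivative in $z_g$ at zero vanishes unless $\mathbf C\subseteq\mathbf C'$ and $\mathbf t'$ extends $\mathbf t$. So the Jacobian is block triangular. Its diagonal blocks are invertible, because the products $\prod_V\phi_V$ form a basis of the orthogonal complement of $\mathcal F^-_{\mathbf C}$. The inverse function theorem gives the claim.

Now fix $\mathcal M$ and $\epsilon$, and replace the uniform SCM in the definition of $\mathcal M^\epsilon$ by any positive SCM $\mathcal M'$. The result is a positive SCM over $G$. Its entry for $\psi\in\Psi_{\mathbf C}$ is $\epsilon^{|\mathbf C|}$ times the entry of $\mathcal M'$, plus a polynomial in the entries of $\mathcal M'$ for proper subsets of $\mathbf C$. This triangular map is a homeomorphism of the whole space, so it maps $\Omega$ into $\Omega$. Hence the point of $\mathcal M^\epsilon$ lies in $\Omega$. If $\mathcal M$ ignores $\mathbf U$, all units have the same profile in $\mathcal M^\epsilon$, so that profile lies in $\Delta$.

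The path $\epsilon\mapsto\mathcal M^\epsilon$ joins $\mathcal M$ to the uniform SCM, which gives the remaining claims for $\Omega$. The set $\Delta$ is open by its definition. Every profile $p(\mathbf u)$ is the profile of an SCM that ignores $\mathbf U$, namely the one that always uses the tables at $\mathbf u$. The same path gives the remaining claims for $\Delta$. ∎

## Appendix B. Proof of Theorem 6

We use the following standard fact here and in Appendix D. The common real zeros of polynomials with no common factor form a set of codimension at least two. Removing this set from a connected open set leaves it connected.

**Lemma 16.** *Let $O$ be a connected open set, and let $P$ be a nonzero polynomial with primitive part $B$. Suppose no two points of $O$ with the same known entries give $P$ strictly opposite signs. Then $B$ does not change sign on $O$.*

**Proof.** Write $P(k,h)=M(k)B(k,h)$, where $k$ is known and $h$ is unknown. Suppose $B$ takes both signs on $O$. Since $O$ is connected and $B$ vanishes on no open set, it takes both signs on some open box $O_1\times O_2\subseteq O$.

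If $M(k)\ne0$, then $B(k,\cdot)$ does not take both signs on $O_2$. By continuity, this holds for all $k\in O_1$. So the function

$$J(k)=\int_{O_2}B(k,h)\,dh$$

vanishes only where all coefficients of $B$, as a polynomial in $h$, vanish. These coefficients have no common factor. Thus $J$ has constant sign off their common zeros. It follows that $B$ does not take both signs on the box, a contradiction. ∎

The polynomial in Theorem 6 has the sign of $L(\mathbf u)-L(\mathbf u')$. Necessity follows from Lemmas 3, 4 and 16. Conversely, if the primitive part does not change sign on $\Omega$, it does not change sign on the closure of $\Omega$. The other factor is determined by the data, so the comparison is identifiable. ∎

## Appendix C. Proof of Theorem 8

Let $p,p'\in\Delta$ have the same known coordinates, and fix a unit variable $U$. Let $\xi,\xi'$ be vectors with the same known entries, supported on coordinates whose scope contains $U$. We claim that

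$$\big(\nabla F(p)\cdot\xi\big)\,\big(\nabla F(p')\cdot\xi'\big)\ge0.\tag{4}$$

Suppose not, and fix a state $u$ of $U$. Consider the point that gives profile $p+\epsilon\xi$ to units with $U=u$ and profile $p$ to all other units. This respects the scopes. Define a second point from $p'$ and $\xi'$ in the same way.

For small $\epsilon>0$, both points lie in $\Omega$ and have the same known entries. They order the two groups of units in strictly opposite ways, so a single-variable comparison is not identifiable. Their sets of optimal units are also disjoint. This remains true when the known entries of both points are moved by the same small vector, so the optimal unit is not identifiable either. This proves (4).

For (C1), let $s$ be specific and unknown. Take $p'=p$ and $\xi=-\xi'=e_s$, the unit vector for $s$. Then (4) gives $\partial_sF=0$ on $\Delta$, so $s$ is not active.

For (C2), take $\xi=\xi'=e_s$ and apply Lemma 16 to $M_sB_s$ on $\Delta$.

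For (C3), let $U$ lie in the scopes of both $s$ and $s'$. Inequality (4) holds for all $\xi=\xi'$ supported on $\{s,s'\}$. Hence the vectors $(\partial_sF,\partial_{s'}F)$ at $p$ and at $p'$ are linearly dependent. Since $\Delta$ is open, the rational function $\partial_sF/\partial_{s'}F$ does not depend on unknown coordinates. Neither does $B_s/B_{s'}$. By uniqueness of primitive parts, this ratio is constant. ∎

## Appendix D. Proofs of Theorems 10 and 11

By Theorem 8, it remains to show that the criterion implies statement (2) of Theorem 10 and the conclusion of Theorem 11. We assume uniform evidence and the criterion throughout.

**Comparisons within a block.** Both $N$ and $D$ have degree at most one in a specific coordinate $s$. So $M_sB_s=D\,\partial_sN-N\,\partial_sD$ does not involve $s$. It follows that $B_K$ involves no coordinate of $K$.

For $s\in K$, we then have $\partial_s(F/B_K)=M_s/D^2$, which involves no unknown coordinate. So the difference between the values of $F/B_K$ at two settings of the coordinates in $K$ involves no unknown coordinate. This gives (3) with $M$ a rational function of known entries. Since $B_KM$ is a polynomial and $B_K$ is primitive, $M$ is a polynomial by Gauss's lemma.

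Since $B_K\ge0$ on all profiles, comparisons within a block are identifiable. This proves statement (2).

**Comparisons across blocks.** A function $f(\xi,\zeta)$ has a *saddle* if, for some $\xi_0,\xi_1,\zeta_0,\zeta_1$,

$$\min\{f(\xi_0,\zeta_0),f(\xi_1,\zeta_1)\}>\max\{f(\xi_0,\zeta_1),f(\xi_1,\zeta_0)\}.$$

We will show that $L$ has no saddle across two blocks. We need the generalized Lüroth theorem (Schinzel, 2000, Chapter 1): every subfield of $\mathbb R(\xi_1,\dots,\xi_n)$ that contains $\mathbb R$ and has transcendence degree one over it is generated by one element.

**Lemma 17.** *Let $O$ and $O'$ be connected open sets. Let $f(\xi,\zeta)$ and $g(\xi,\zeta)$ be ratios of polynomials whose denominators do not vanish on $O\times O'$. Suppose the numerator and denominator of $f$ have degree at most one in each coordinate of $\xi$. Suppose also that*

$$\nabla_\xi g=\rho(\zeta)\nabla_\xi f,\qquad\nabla_\zeta g=\rho'(\xi)\nabla_\zeta f,$$

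*where $\rho$ and $\rho'$ are rational functions, bounded on $O'$ and $O$, with $\rho(\zeta)-\rho'(\xi)\not\equiv0$. Then $f$ has no saddle on $O\times O'$.*

**Proof.** Suppose $f$ has a saddle. Saddles persist under small perturbations, so we may move the four corners off any proper algebraic subset.

The reduced denominator of a bounded rational function vanishes only where its numerator does. Removing these points keeps $O$ and $O'$ connected, so we may assume that $\rho$ and $\rho'$ are smooth. Then $g-\rho f=c(\zeta)$ and $g-\rho'f=c'(\xi)$ for smooth rational functions $c$ and $c'$.

Put $d=\rho(\zeta)-\rho'(\xi)$. For every constant $\kappa$, we have

$$d\cdot(f-\kappa)=(c'+\kappa\rho')(\xi)-(c+\kappa\rho)(\zeta).\tag{5}$$

We may assume that $d\ne0$ at the four corners.

*Case 1: $d$ has the same sign at all corners.* Choose $\kappa$ strictly between the two high values and the two low values. The right side of (5) has the same sum over the high corners as over the low corners. The corresponding sums of the left side have strictly opposite signs. This is a contradiction.

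*Case 2: $d$ takes both signs.* By (5),

$$\rho'(\xi)=\rho(\zeta)\quad\text{implies}\quad c'(\xi)=c(\zeta).\tag{6}$$

If $\rho'$ were constant, $\rho$ would attain its value, and $c'$ would be constant by (6). Then $f$ would not depend on $\xi$ by (5), which a saddle rules out. Likewise, $\rho$ is not constant. The ranges of $\rho$ and $\rho'$ are thus nondegenerate intervals. Since $d$ takes both signs, they share an open interval $I$.

On the open set where $\rho'\in I$, statement (6) says that $c'$ is a function of $\rho'$. So $c'$ and $\rho'$ are algebraically dependent. By Lüroth's theorem, both are rational functions of one nonconstant rational function $m(\xi)$.

By (5), for each $\zeta\in O'$ we have $f(\xi,\zeta)=h_\zeta(m(\xi))$ for a univariate rational function $h_\zeta$. Degrees multiply under composition. Looking at a coordinate on which $m$ depends, we see that $h_\zeta$ has degree at most one. It is therefore constant or injective on the projective line.

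We may assume that $m$ is defined at $\xi_0$ and $\xi_1$. The difference $f(\xi_0,\zeta)-f(\xi_1,\zeta)$ is positive at $\zeta_0$ and negative at $\zeta_1$. So $m(\xi_0)\ne m(\xi_1)$, and the difference vanishes at some $\zeta^*\in O'$. Hence $h_{\zeta^*}$ is a constant $\kappa$.

By (5) at $\zeta^*$, the function $c'+\kappa\rho'$ is constant. By (6), the function $c+\kappa\rho$ equals the same constant on the open set where $\rho\in I$, and hence everywhere. Now (5) gives $f\equiv\kappa$, a contradiction. ∎

**Lemma 18.** *In no positive SCM does $L$ have a saddle as a function of two different blocks, with the other blocks held fixed.*

**Proof.** Suppose $\mathcal M$ has a saddle at units $\mathbf u_{ij}$, for $i,j\in\{0,1\}$, across the blocks of classes $K\ne K'$. Then so does $\mathcal M^\epsilon$ for some small $\epsilon>0$.

For $\lambda,\mu\in[0,1]$, define an SCM $\mathcal M_{\lambda,\mu}$ that ignores $\mathbf U$. Each endogenous variable draws independent private bits $i$ and $j$, with means $\lambda$ and $\mu$, and uses its table from $\mathcal M$ at $\mathbf u_{ij}$. By Lemma 4, the profile of $\mathcal M^\epsilon_{\lambda,\mu}$ lies in $\Delta$. At $(\lambda,\mu)=(i,j)$, it is the profile of $\mathbf u_{ij}$ in $\mathcal M^\epsilon$.

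Since blocks are disjoint, the coordinates $\xi$ in $K$ depend only on $\lambda$, and the coordinates $\zeta$ in $K'$ depend only on $\mu$. The other active coordinates are constant. Call the known ones $k$ and the unknown ones $\eta$.

By compactness, the two paths have connected open neighborhoods $O$ and $O'$ such that $D>0$ and $B_K,B_{K'}\ge0$ on $O\times O'$, for all $(k,\eta)$ near their current values.

The ratio $B_K/B_{K'}$ depends on $\eta$, since these are distinct normalized primitive polynomials. We can therefore choose nearby $k,\eta_1,\eta_2$ such that

$$B_K(\eta_2)B_{K'}(\eta_1)-B_K(\eta_1)B_{K'}(\eta_2)$$

is a nonzero polynomial in $(\xi,\zeta)$. Put $f=F(\eta_1)+F(\eta_2)$ and $g=F(\eta_2)$, as functions of $(\xi,\zeta)$. If $k,\eta_1,\eta_2$ are close enough to the original values, $f$ has a saddle.

The denominator $D$ is known, so it is common to both terms of $f$. Thus $f$ satisfies the degree assumption of Lemma 17. The other assumptions hold with

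$$\rho=\frac{B_K(\eta_2)}{B_K(\eta_1)+B_K(\eta_2)},\qquad\rho'=\frac{B_{K'}(\eta_2)}{B_{K'}(\eta_1)+B_{K'}(\eta_2)}.$$

Indeed, $\rho$ does not involve $\xi$, $\rho'$ does not involve $\zeta$, both take values in $[0,1]$, and they are not identical. This contradicts Lemma 17. ∎

**Correctness of the ascent.** We use Newman's lemma (Newman, 1942): a terminating relation is confluent if any two single steps from the same element can be continued to a common element. A similar passage from two-dimensional faces to the whole space is known for pseudo-Boolean functions (Hammer et al., 1988).

Two distinct units differ on the scope of some active coordinate. The difference of their scores is therefore a nonzero rational function of the point. In particular, each $M(\mathbf u',\mathbf u)$ with $\mathbf u'\ne\mathbf u$ is a nonzero polynomial. Fix data at which none of these vanishes, and write $\mathbf u\to\mathbf u'$ when $M(\mathbf u',\mathbf u)>0$.

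Let $\mathcal M$ be a positive SCM with these data. By Lemma 4, its point is a limit of points in $\Omega$ at which the polynomials $M$ have the same signs and all units have distinct scores. Consider one such point. By (3), each step $\to$ strictly increases $L$, so the relation terminates.

Suppose $\mathbf u\to\mathbf u'$ and $\mathbf u\to\mathbf u''$, with $\mathbf u'\ne\mathbf u''$. If both steps change the same block, a single step joins $\mathbf u'$ and $\mathbf u''$. Otherwise, let $\mathbf u'''$ result from making both changes. There are three possibilities.

- Its score is below those of both $\mathbf u'$ and $\mathbf u''$. This is a saddle, which Lemma 18 excludes.
- Its score is above both. Then both units step to $\mathbf u'''$.
- Its score is between them. Then the lower unit steps to $\mathbf u'''$, which steps to the higher one.

By Newman's lemma, the relation is confluent. Any two units are connected by block changes, so exactly one unit $\mathbf u^*$ has no outgoing step. It must be the optimal unit at the point considered. By continuity, it is optimal in $\mathcal M$.

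The relation depends only on the data, and ASCEND returns $\mathbf u^*$. This proves Theorem 11 and completes the proof of Theorem 10. ∎

## Appendix E. Proof of Theorem 12

Here $D$ involves only shared coordinates, so it is the same positive number for all units. For $s\in K$, the polynomial $\partial_sN$ is $B_K$ times a known polynomial. Integrating in the coordinates of $K$ gives

$$N=N|_{K=0}+B_K\,M_K,\tag{7}$$

where $M_K$ is known and each of its monomials contains a coordinate of $K$.

Let $n(K)$ be the number of specific coordinates that occur in $B_K$. We claim that if $M_K$ involves a coordinate $s'$ of another class $K'$, then $n(K')>n(K)$.

Choose $s\in K$ such that $\partial_s\partial_{s'}M_K\ne0$. Since $N$ has degree at most one in $s'$, the polynomial $B_K$ does not involve $s'$. Computing the mixed derivative of $N$ in both orders gives

$$0\ne B_K\,\partial_s\partial_{s'}M_K=\partial_s\big(B_{K'}\,\partial_{s'}M_{K'}\big).$$

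The product in parentheses has degree one in $s$, so exactly one of its factors involves $s$. If it were the second factor, the primitive parts $B_K$ and $B_{K'}$ would be equal, contrary to $K\ne K'$. So $B_{K'}$ involves $s$, and $B_K$ divides $(\partial_sB_{K'})(\partial_{s'}M_{K'})$.

Since $B_K$ is primitive and $\partial_{s'}M_{K'}$ is known, $B_K$ divides $\partial_sB_{K'}$. Every variable of $B_K$ therefore occurs in $B_{K'}$, while $s$ occurs only in $B_{K'}$. This proves the claim.

Order the classes by decreasing $n(K)$. Then $M_{K_i}(p(\mathbf u))$ depends only on the first $i$ blocks, and dividing (7) by $D$ gives the stated form.

Finally, start from any unit and replace $\mathbf u_1$ by $\mathbf u_1^*$, then $\mathbf u_2$ by $\mathbf u_2^*$, and so on. Step $i$ leaves $C_i$ and $B_i$ unchanged and does not decrease $M_i$. So $L$ never decreases, and $\mathbf u^*$ is optimal. ∎

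## Appendix F. Proofs of Theorem 14 and Corollary 15

Let $f$ be a linear combination of the indicators of $Y_x=y$ and $Y_{x'}=y$. It is a function of the tables of $\mathbf A_Y$. For $W\in\mathbf A_Y$, let

$$f_W(r,r'_W)=f(r)-f(r\text{ with }r_W\text{ replaced by }r'_W).$$

We regard both $r_W$ and $r'_W$ as tables of $W$.

**Lemma 19.** *Let $g$ be $f$ or $f_W$. Suppose $g=b\,h\ne0$, where $b\ge0$, the function $h$ is not constant, and $b$ and $h$ depend on the tables of disjoint sets of variables. Then $b$ is constant.*

**Proof.** Let $V\in\mathbf A_Y\setminus\{Y\}$, and let $\tau$ be a permutation of its states. Apply $\tau$ to the outputs of the tables of $V$, and relabel the inputs of the tables of its children accordingly. This does not change $g$.

The relabeling acts on each table separately, so it multiplies $b$ by a constant and $h$ by the inverse constant. That constant is positive because $b\ge0$, and it equals one because $\tau$ has finite order. Hence $b$ and $h$ are both invariant.

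Suppose $b$ is not constant. Then $b$ and $h$ depend on disjoint nonempty subsets of $\mathbf A_Y$, and one of these omits $Y$. Let $V$ be a sink of that subset, and let $\phi$ be the corresponding factor. Relabeling $V$ acts on $\phi$ only through the outputs of $V$.

In each world, $V$ reads one table entry, whose position is determined by the tables of the other variables. With those tables fixed, $g$ is therefore a sum of functions of single entries of the tables of $V$. The same holds for $\phi$, as we see by fixing the other factor at a nonzero value.

Averaging over all $\tau$ makes each of these functions constant and leaves $\phi$ unchanged. So $\phi$ does not depend on $V$, a contradiction. ∎

**Proof of Theorem 14.** Under gain equality, $L=\theta+\mathbb E f$, where

$$f=(\beta-\theta)\,\mathbb 1[Y_x=y]+(\delta-\theta)\,\mathbb 1[Y_{x'}=y].$$

This is a linear combination of the functions $\chi_{\mathbf A_Y,\mathbf a}$. So (3) implies (2) by the proof of Lemma 3, and (2) clearly implies (1). We now assume (1) and prove (3).

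*Gain equality.* Take a directed path from $X$ to $Y$, and a directed path from a unit variable $U$ to $Y$ that avoids $X$. Let $Z$ be the first variable of the second path that lies on the first, and discard the rest of the second path.

Let the variables on these paths, other than $X$ and $Z$, pass on a bit. Then $Z$ receives the bits $i=\mathbb 1[X=x]$ and $j=\mathbb 1[U=u]$, and its own bit reaches $Y$. Let $\nu$ be a fair private bit. In one SCM, set $Z=\nu\oplus ij$. In another, set $Z=\nu\oplus i(1-j)$. Give all remaining variables the same unconfounded equations in both.

The two SCMs have the same conditional probability tables. After replacing each $\mathcal M$ by $\mathcal M^\epsilon$, they are positive and have the same data. As $\epsilon\to0$, the scores in the first tend to $(\beta+\delta)/2$ when $U=u$, and to $(\gamma+\theta)/2$ otherwise. In the second, these values are exchanged. By Theorem 10, they must be equal.

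*The components of $\mathbf A_Y$.* Choose $y'$ as the reference state of $Y$. The only sink of $\mathbf A_Y$ is $Y$, and $X$ is a parent of $\mathbf A_Y$. So $f$ is a nonzero combination of distinct standard functions of $\mathbf A_Y$. By Lemma 1, $F$ has a monomial with one coordinate from each component of $\mathbf A_Y$.

Let $W\in\mathbf A_Y$ be a child of $U$. Let $s$ be the coordinate of that monomial whose component contains $W$, and let $K$ be its class. Consider (7), where now $N=F$.

Since $F$ is multilinear, $B_K$ and $M_K$ have disjoint variables. The product of any monomial of $B_K$ with any monomial of $M_K$ is thus a monomial of $F$. Replacing each coordinate by its function turns (7) into

$$f=c+b\,\alpha,$$

where $b$ and $\alpha$ depend on the tables of disjoint sets of variables. We have $b\ge0$ because $B_K\ge0$ on all profiles.

By (C3), every active coordinate whose set contains $W$ belongs to $K$. So neither $c$ nor $b$ depends on $W$. Hence $f_W=b\,h$, where $h$ is the corresponding difference of two values of $\alpha$. The function $h$ is nonzero because $f$ depends on $W$, and it vanishes when $r'_W=r_W$. By Lemma 19, $b$ is constant.

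It follows that $B_K$ is constant, so $\partial_sF$ is a known polynomial. The coordinate $s$ is known by (C1). All coordinates of the monomial are therefore known, and every component of $\mathbf A_Y$ is in $\mathcal S$.

*Running time.* We test whether a connected set $\mathbf C$ is in $\mathcal S$ by the usual identification loop. For each $\mathbf Z\in\mathcal Z$ disjoint from $\mathbf C$, start from $\mathbf V\setminus\mathbf Z$. Repeatedly pass to the component containing $\mathbf C$ and delete sinks outside $\mathbf C$. Accept if some run reaches $\mathbf C$.

If a run stops at a set $\mathbf S\supsetneq\mathbf C$, then $\mathbf S$ is connected and has all its sinks in $\mathbf C$. No operation that starts from a superset of $\mathbf S$ and keeps $\mathbf C$ can remove a member of $\mathbf S$. So no other order of operations would succeed for that $\mathbf Z$. ∎

**Proof of Corollary 15.** The effect is zero if $X$ is not an ancestor of $Y$. Otherwise, $f=\mathbb 1[Y_x=y]-\mathbb 1[Y_{x'}=y]$ takes both signs.

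Suppose the sign of the effect is identifiable. By Lemma 16, $\mathbb Ef=MB$, with $M$ known and $B\ge0$. As above, multilinearity gives $f=b\,\alpha$, where $b\ge0$ and the two factors depend on disjoint sets of variables. The factor $\alpha$ is not constant because $f$ takes both signs. By Lemma 19, $b$ is constant, so the effect is a known polynomial. The converse is immediate. ∎
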